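# Asymptotic Normality in the Reduced-Rank Matrix Integer-Valued Autoregressive Model up to the Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reduced-rank matrix integer-valued autoregressive (RRMINAR) model of Cui, Guo and Wang is designed for large $m\times n$ tables of counts observed at $T$ time points. Its central limit theorem, however, keeps $m$ and $n$ fixed and rests on two unverified assumptions. We remove both assumptions, correct the limiting covariance, and let the dimensions grow. The iterative conditional least squares estimator converges geometrically to the global minimizer and is asymptotically normal when $(m+n)^2=o(T)$. This range is sharp for it when $n=O(m)$. We then construct a one-step estimator that is asymptotically normal whenever $m+n=o(T)$, with no logarithmic loss and no sparsity or incoherence condition. It attains the minimax rate. When the innovation means are bounded below, a suitable weight makes its covariance the inverse Fisher information. The condition $m+n=o(T)$ is necessary even for uniform consistency.

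**Keyword:** Matrix time series; Integer-valued autoregression; Reduced rank; High-dimensional inference; One-step estimation

## 1 Introduction

Counts recorded over time, such as offences, infections or sales, are commonly modeled with the thinning operator of Steutel and van Harn (1979). Al-Osh and Alzaid (1987) used it to define the integer-valued autoregressive (INAR) model. Latour (1997) treated the multivariate case, and Kirchner (2017) studied conditional least squares under Poisson thinning.

When the observations have two classifications, it is natural to keep them in matrix form. Chen et al. (2021) introduced the bilinear matrix autoregression, and Xiao et al. (2022) added rank constraints. Xu et al. (2025) developed an integer-valued version. Signed and negative binomial matrix thinning were considered by Cui and Hu (2026) and Liu et al. (2026).

Cui et al. (2025) combined Poisson thinning with rank constraints in the RRMINAR model, and proposed an iterative conditional least squares estimator (ICLSE). Their main result, Theorem 4.3, states its asymptotic normality for fixed dimensions. It assumes that two successive iterates differ by $o_p(T^{-1/2})$ and that a limiting matrix is invertible. Both questions are left open there.

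Less is known when the dimensions grow. Xu et al. (2026) obtained error bounds for penalized alternating least squares in matrix autoregressions with independent Gaussian noise of separable covariance. Normal approximations for low-rank tensors are available under independent sampling (Agterberg and Zhang, 2024; Ma and Xia, 2024). Neither setting covers matrix counts, whose noise variance is nonseparable and depends on the past. We know of no central limit theorem for the RRMINAR model with growing dimensions.

This paper gives such a theorem throughout the range in which consistent estimation is possible. We first analyze the ICLSE for $(m+n)^2=o(T)$, which settles both open assumptions. Our main result, Theorem 4.3 below, reaches $m+n=o(T)$ with a new estimator. The number $mn$ of series may therefore be almost $T^2$. The proof rests on a mixing bound that does not depend on the dimensions, and on an exact formula for the coefficients that uses the equality of Poisson mean and variance. The formula contains no inner product of two estimated high-dimensional vectors, which is the usual source of a bias of order $(m+n)/T$.

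Several of our tools are classical. The formula adapts the skeleton decomposition of Goreinov et al. (1997). One-step estimation with sample splitting follows Bickel (1982), and cross-products of subsamples were used for quadratic functionals by Bickel and Ritov (1988). The initial estimator uses the median of means (Nemirovsky and Yudin, 1983). Coupling proofs of mixing for count series of fixed dimension appear in Neumann (2011) and Debaly et al. (2023). The sufficient-decrease argument for block minimization is as in Beck and Tetruashvili (2013).

Section 2 describes the model and its probabilistic properties. Section 3 defines the estimators, and Section 4 states their asymptotic theory. Section 5 gives two examples, and Section 6 concludes. The proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The operator, nuclear and maximum norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$, and $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$. The spectral radius is $\rho(\cdot)$, and $\operatorname{avg}$ is a time average. Constants in $\lesssim$ and $\asymp$, and small constants $c>0$, never depend on $m,n,T$. "W.h.p." means with probability tending to one.

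## 2 Matrix integer-valued autoregressive model

### 2.1 Definition and model

**Definition 2.1** (Cui et al., 2025). Let $A\in\mathbb R_{\ge0}^{m\times m}$ and $B\in\mathbb R_{\ge0}^{n\times n}$ have ranks $k_1,k_2\ge1$, with $\|A\|=1$, and let $C\in\mathbb R_{\ge0}^{m\times n}$. The RRMINAR(1) model is $X_t=A\circledast X_{t-1}\circledast B^\top+E_t$, with independent Poisson thinnings and independent Poisson innovations of mean $C$. Equivalently, given the past, the entries of $X_t$ are independent Poisson variables with mean matrix $AX_{t-1}B^\top+C$.

We observe $X_1,\dots,X_T$ from the stationary solution, which exists when $\rho(A)\rho(B)<1$ (Latour, 1997). Put $M=\mathbb EX_t$. Since $C=M-AMB^\top$, we may take $\theta=(A,B,M)$ as the parameter. Write
$$d=m+n,\quad p=mn,\quad k=k_1k_2,\quad \Phi=B\otimes A,\quad x_t=\operatorname{vec}X_t,\quad \mu=\operatorname{vec}M,$$
$$y_t=x_t-\mu,\qquad \lambda_t=\mu+\Phi y_{t-1},\qquad \delta_t=x_t-\lambda_t,\qquad \Sigma=\operatorname{diag}(\mu).$$
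Then $y_t=\Phi y_{t-1}+\delta_t$, and $\delta_t$ is a martingale difference with conditional covariance $\operatorname{diag}(\lambda_t)$. The autocovariances $\Gamma_s=\mathbb E\,y_{t+s}y_t^\top$ satisfy
$$\Gamma_s=\Phi^s\Gamma_0,\qquad \Gamma_0=\Sigma+\Phi\Gamma_0\Phi^\top.\tag{2.1}$$

**Definition 2.2.** The class $\Theta(K)$ consists of the models in which $\rho(A)\rho(B)\le1-1/K$, and the entries of $M$ and the nonzero singular values of $A$ and $B$ lie in $[1/K,K]$.

Throughout, $K$ and the known ranks $k_1,k_2$ are fixed, while $m$, $n$ and $\theta\in\Theta(K)$ may vary with $T$. Every model in Theorem 4.3 of Cui et al. (2025) belongs to some $\Theta(K)$, because that theorem requires $\operatorname{Cov}(\delta_t)=\Sigma$ to be positive definite.

### 2.2 Probabilistic properties of RRMINAR(1)

Let $P$ be the transition kernel and $\pi$ the stationary law.

**Proposition 2.1.** *There is $\rho_0<1$, depending only on $K$ and the ranks, such that the following hold.*

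(i) *$\|\Phi^j\|_2\lesssim\rho_0^j$. For each fixed $q$, all $N$ and all $a\in\mathbb R^p$,*
$$\|a^\top\delta_t\|_{L^q}+\Big\|N^{-1/2}\sum_{t=1}^Na^\top y_t\Big\|_{L^q}\lesssim\|a\|.$$

(ii) *If $x'$ is an initial state with $\mathbb E\|\Phi(x'-\mu)\|\lesssim1$, then $\mathbb E\|P^t(x',\cdot)-\pi\|_{TV}\lesssim\rho_0^t$. In particular, the $\beta$-mixing coefficients satisfy $\beta(t)\lesssim\rho_0^t$.*

Part (i) and Minkowski's inequality give $\|\Psi y_t\|_{L^q}\lesssim\|\Psi\|$ for every matrix $\Psi$. Hence $\|\lambda_t\|_\infty\le K+\|\Phi y_{t-1}\|$ has bounded moments. Also $\Gamma_0\succeq I/K$ and $\|\Gamma_0\|_2+\|(I-\Phi)^{-1}\|_2\lesssim1$.

We use part (ii) through two standard facts. First, blocks of observations separated by gaps of length $t$ can be coupled with independent blocks having the same marginal laws, each differing from the original with probability at most $\beta(t)$ (Berbee, 1979). Second, $|\operatorname{Cov}(\xi,\xi')|\lesssim\beta(t)^{1/2}\|\xi\|_{L^4}\|\xi'\|_{L^4}$ for functions of observations $t$ steps apart (Davydov, 1968). Thus, on a block of length $N$, any real $\xi_t=f(x_t,x_{t+1},x_{t+2})$ satisfies
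$$\operatorname{Var}(\operatorname{avg}\xi_t)\lesssim\|\xi_t\|_{L^4}^2/N.\tag{2.2}$$
Let $\hat\Gamma_s$ be the sample covariance of the pairs $(x_{t+s},x_t)$ in the block. Then
$$\|a^\top(\hat\Gamma_s-\Gamma_s)a'\|_{L^2}\lesssim\|a\|\|a'\|/\sqrt N,\qquad s=0,1,2.\tag{2.3}$$

## 3 Methodology

### 3.1 Iterative conditional least squares estimation

Let
$$\mathcal L(A',B',C')=\frac1{T-1}\sum_{t=2}^T\|X_t-A'X_{t-1}B'^\top-C'\|^2.$$
Starting from $(\hat B_0,\hat C_0)$, each sweep of the ICLSE minimizes $\mathcal L$ over $A'$ of rank at most $k_1$, then over $B'$ of rank at most $k_2$, then over $C'$. Cui et al. (2025) give the updates in closed form.

After sweep $r$ we *normalize* $(\hat A_r,\hat B_r)$ without changing their Kronecker product: $\|\hat A_r\|=1$, and the positive part of $\hat A_r$ has norm at least that of the negative part. The iteration stops when all three matrices change by less than $\epsilon_T>0$. There is no fixed cap on the number of sweeps. We define $\hat M$ by $\hat M-\hat A\hat M\hat B^\top=\hat C$.

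### 3.2 Anchored moment estimation

**Definition 3.1.** *Anchors* are matrices $U_1,V_1\in\mathbb R^{m\times k_1}$ and $U_2,V_2\in\mathbb R^{n\times k_2}$ with orthonormal columns. Put $U=U_2\otimes U_1$ and $V=V_2\otimes V_1$. The anchors are *admissible* if, for a fixed $c_0>0$,
$$\min\{\sigma_{\min}(U^\top\Gamma_1V),\ \operatorname{tr}(U_1^\top AV_1),\ \operatorname{tr}(U_2^\top BV_2)\}\ge c_0.$$

Anchors provide coordinates for the model. Let $\mathcal E$ be the affine space of $\eta=(L_1,R_1,L_2,R_2)$, with $L_i,R_i$ of the size of $U_i$, such that $U_i^\top L_i=I$ and $\langle R_1,V_1\rangle=1$. Its dimension is $O(d)$. Define
$$\Phi(\eta)=(L_2R_2^\top)\otimes(L_1R_1^\top),\qquad g(\eta,\mu)=\Big(\frac{L_1R_1^\top}{\|L_1R_1^\top\|},\ \|L_1R_1^\top\|L_2R_2^\top,\ M\Big).$$
Write $\dot\Phi_\eta[h]$ for the derivative in a direction $h$ of $\mathcal E$. Define partial contractions on $\mathbb R^{p\times k}$ by extending
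$$\langle Y_2\otimes Y_1,S\rangle_1=\langle Y_1,S\rangle Y_2,\qquad\langle Y_2\otimes Y_1,S\rangle_2=\langle Y_2,S\rangle Y_1$$
linearly. Each has operator norm $\|S\|$.

**Proposition 3.1.** *For admissible anchors, put*
$$\begin{gathered}L=\Gamma_1V(U^\top\Gamma_1V)^{-1},\qquad \Omega=U^\top\Gamma_2V(U^\top\Gamma_1V)^{-1},\\ R^\top=\Omega U^\top+(U^\top\Gamma_1-\Omega U^\top\Gamma_0)\Sigma^{-1},\end{gathered}\tag{3.1}$$
$$L_1=\frac{\langle L,U_2\rangle_2}{k_2},\quad L_2=\frac{\langle L,U_1\rangle_1}{k_1},\quad R_1=\frac{\langle R,V_2\rangle_2}{\langle R,V\rangle},\quad R_2=\langle R,V_1\rangle_1.\tag{3.2}$$
*This defines $\eta\in\mathcal E$ with $\Phi(\eta)=\Phi$ and $g(\eta,\mu)=\theta$. Moreover $\|\eta\|\lesssim1$, $\|L_1R_1^\top\|\asymp1$ and $\|\dot\Phi_\eta[h]\|\asymp\|h\|$.*

From now on $\vartheta=(\eta,\mu)$ denotes these true coordinates. The *anchored moment estimator* (AME) $\tilde\vartheta=(\tilde\eta,\tilde\mu)$ uses three blocks of data:

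- The sample mean of the first block is the diagonal of $\hat\Sigma$.
- The second block gives $\hat\Gamma_0,\hat\Gamma_1,\hat\Gamma_2$. Substitution in (3.1)–(3.2) gives $\tilde\eta$, which satisfies the constraints of $\mathcal E$ identically.
- The sample mean of the third block is $\tilde\mu$.

### 3.3 One-step estimation

Fix a bounded Lipschitz weight $w:\mathbb R\to(0,\infty)$, applied entrywise. For $\vartheta'=(\eta',\mu')$, let
$$\lambda_t(\vartheta')=\mu'+\Phi(\eta')(x_{t-1}-\mu'),\qquad W_t(\vartheta')=\operatorname{diag}\{w(\lambda_t(\vartheta'))\}.$$
Let $Z_t(\vartheta')$ be the derivative of $\lambda_t(\cdot)$. It is a linear map on the direction space $\mathcal H$ of $\mathcal E\times\mathbb R^p$.

**Algorithm 1: anchored one-step estimator.**

1. Put $\gamma=(d/T)^{1/5}$ and $N=\lfloor\gamma T/50\rfloor$. Cut the sample into 15 short blocks of length $N$ and two long blocks of length $\lfloor(T-31N)/2\rfloor$, with gaps of length $N$.
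2. Compute anchors from the first short block (see Theorem 4.1).
3. For $j=1,2$, take seven unused short blocks and one unused long block. Compute two AMEs, $\vartheta^\circ$ and $\tilde\vartheta$, from three short blocks each. With $Z_t^\circ=Z_t(\vartheta^\circ)$ and $W_t^\circ=W_t(\vartheta^\circ)$, set
$$\hat J=\gamma I+\operatorname{avg}Z_t^{\circ\top}W_t^\circ Z_t^\circ,\qquad \hat\vartheta^{(j)}=\tilde\vartheta+\hat J^{-1}\operatorname{avg}Z_t^{\circ\top}W_t^\circ\{x_t-\lambda_t(\tilde\vartheta)\}.$$
The first average is over the seventh short block and the second over the long block.
4. Let $A^{(j)},B^{(j)},M^{(j)}$ be the values of $L_1R_1^\top,L_2R_2^\top,M$ at $\hat\vartheta^{(j)}$. With $\hat s=\langle A^{(1)},A^{(2)}\rangle^{1/2}$, return
$$\hat A=\frac{A^{(1)}+A^{(2)}}{2\hat s},\quad\hat B=\hat s\,\frac{B^{(1)}+B^{(2)}}2,\quad\hat M=\frac{M^{(1)}+M^{(2)}}2,\quad \hat C=\hat M-\hat A\hat M\hat B^\top.$$

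If an operation is undefined, the output is set to zero.

## 4 Theory

Let $\mathcal T$ be the tangent space of the parameter manifold at $\theta$. It consists of all $h=(\dot A,\dot B,\dot M)$ with $\dot A=AS_1+S_2A$ and $\dot B=BS_3+S_4B$ for some matrices $S_i$, and with $\langle A,\dot A\rangle=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$. The derivative of the conditional mean is
$$D_th=(I-\Phi)\operatorname{vec}\dot M+(B\otimes\dot A+\dot B\otimes A)y_{t-1}.$$
With $W_t=\operatorname{diag}\{w(\lambda_t)\}$, define operators on $\mathcal T$ by
$$H=\mathbb E\,D_t^\top W_tD_t,\qquad G=\mathbb E\,D_t^\top W_t\operatorname{diag}(\lambda_t)W_tD_t,\qquad\Xi_w=H^{-1}GH^{-1}.$$
For a triple $F=(F_1,F_2,F_3)$ of the same shape as $\theta$, put
$$\sigma_F^2=\langle\Pi F,\Xi_w\Pi F\rangle,\qquad S_T=\frac1T\sum_{t=2}^TH^{-1}D_t^\top W_t\delta_t.$$
The triple $F$ is always deterministic and may depend on $T$. The first result settles the question of invertibility.

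**Proposition 4.1.** *The eigenvalues of $H$ and $G$ are bounded away from zero and infinity, so $\sigma_F\asymp\|\Pi F\|$. If $\Pi F\ne0$, then $\sqrt T\langle F,S_T\rangle/\sigma_F\Rightarrow N(0,1)$.*

*Suppose all entries of $C$ are at least a fixed $\kappa>0$, and let $\mathcal I=\mathbb E\,D_t^\top\operatorname{diag}(\lambda_t)^{-1}D_t$ be the Fisher information per transition. Then $\Xi_w\succeq\mathcal I^{-1}$, with equality for $w(u)=1/\max(u,\kappa)$.*

The next theorem supplies initial values for both estimators.

**Theorem 4.1.** *Let $d=o(T)$.*

(i) *A finite search on the first short block gives a normalized pair $(A^\bullet,B^\bullet)$, of ranks at most $k_1,k_2$, with $\|A^\bullet-A\|+\|B^\bullet-B\|=o_p(1)$. Its leading singular vectors are admissible anchors w.h.p.*

(ii) *Suppose also that $\mathbf 1^\top A\mathbf 1\gtrsim m$ and $\mathbf 1^\top B\mathbf 1\gtrsim n$. If $d\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$, two eigendecompositions reduce the search to polynomially many candidates. If $k_1=k_2=1$, the normalized all-ones vectors are admissible for all $m,n$, and no search is needed.*

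We now turn to the ICLSE.

**Theorem 4.2.** *Let $d^2=o(T)$ and $\epsilon_T=o(T^{-1/2}p^{-3})$. Start the ICLSE from $\hat B_0=B^\bullet$ and $\hat C_0=\operatorname{avg}(X_t-A^\bullet X_{t-1}B^{\bullet\top})$, or, if $m,n$ are fixed, from any consistent $(\hat B_0,\hat C_0)$.*

*Then w.h.p. $\mathcal L$ has a unique normalized global minimizer under the rank constraints, and for every $r\ge1$ the $r$th iterate is within $O(\sqrt p\,e^{-cr/p^3})$ of it. In particular, the iteration stops. With $w\equiv1$, its output satisfies*
$$\langle F,\hat\theta-\theta\rangle=\langle F,S_T\rangle+o_p(\|F\|/\sqrt T)\quad\text{for every sequence }F.\tag{4.1}$$

For fixed dimensions, the tolerance is the $o(T^{-1/2})$ of Cui et al. (2025). When $n=O(m)$, the growth condition cannot be relaxed, because exact normalization creates a bias.

**Proposition 4.2.** *If an estimator with $\|\hat A\|=1$ satisfies (4.1), then $m^2=o(T)$.*

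For this reason Algorithm 1 estimates the scale by a cross-product instead of forcing $\|\hat A\|=1$. The following is our main result.

**Theorem 4.3.** *Let $m+n=o(T)$, and let the anchors be admissible w.h.p., as are those of Theorem 4.1. The output of Algorithm 1 satisfies*
$$\|\hat A-A\|+\|\hat B-B\|=O_p\big(\sqrt{(m+n)/T}\big).$$
*For every sequence $F$,*
$$\langle F,\hat\theta-\theta\rangle=\langle F,S_T\rangle+o_p\Big(\frac{\sigma_F+|\langle F_1,A\rangle|}{\sqrt T}\Big)+O_p\Big(\frac{\|F_1\|_*+\|F_2\|_*}{T}\Big).\tag{4.2}$$
*In particular, (4.1) holds. Moreover,*
$$\sqrt T\,\langle F,\hat\theta-\theta\rangle/\sigma_F\Rightarrow N(0,1)$$
*whenever $\sigma_F>0$, $|\langle F_1,A\rangle|=O(\sigma_F)$ and $\|F_1\|_*+\|F_2\|_*=o(\sqrt T\sigma_F)$. These conditions hold for all nonzero $F$ with $\|\Pi F\|\gtrsim\|F\|$.*

Neither the growth condition nor the rate can be improved.

**Theorem 4.4.** *Let $K\ge3\sqrt k$. For all sufficiently large $d$ and $T$,*
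$$\inf_{\hat A,\hat B}\ \sup_{\theta\in\Theta(K)}\mathbb P_\theta\Big\{\|\hat A-A\|+\|\hat B-B\|\ge c\min\big(1,\sqrt{d/T}\big)\Big\}\ge\frac13.$$

For a fixed model, (4.1) and the delta method return the result to the original parameters.

**Corollary 4.1.** *Let $m,n,\theta$ be fixed. For the estimators of Theorems 4.2 and 4.3,*
$$\sqrt T(\hat A-A,\hat B-B,\hat C-C)\Rightarrow(\dot A,\ \dot B,\ \dot M-A\dot MB^\top-\dot AMB^\top-AM\dot B^\top),$$
*where $(\dot A,\dot B,\dot M)\sim N(0,\Xi_w)$ on $\mathcal T$, with $w\equiv1$ for the ICLSE.*

## 5 Examples

### 5.1 A single coefficient

Suppose $m\to\infty$ and all entries of $A$ are of order $1/m$. Let $F$ select the entry $A(i,j)$. Rows and columns of $A$ have norm of order $m^{-1/2}$, so $\sigma_F\asymp m^{-1/2}$. Also $\langle F_1,A\rangle\asymp1/m$ and $\|F_1\|_*=1$. By Theorem 4.3, $\hat A(i,j)$ is asymptotically normal at the faster rate $\sqrt{mT}$, still under $m+n=o(T)$ alone.

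### 5.2 The limiting covariance

The covariance displayed by Cui et al. (2025) uses the unconditional variance $\Sigma$ where $G$ uses $\operatorname{diag}(\lambda_t)$. The difference matters because $\lambda_t$ is correlated with the regressors.

Take $m=n=1$, so that $A=1$. Their formula gives the asymptotic variance $\mu/\Gamma_0=1-B^2$ for $\hat B$. Corollary 4.1 gives
$$\frac{\mathbb E\lambda_ty_{t-1}^2}{\Gamma_0^2}=1-B^2+\frac{B\,\mathbb Ey_t^3}{\Gamma_0^2}.$$
Cubing the recursion shows $(1-B^3)\mathbb Ey_t^3=\mu+3B^2\Gamma_0>0$. The true variance is therefore strictly larger.

## 6 Conclusion

The ICLSE needs no assumption on its iterates or its limiting matrix, and it remains asymptotically normal for $(m+n)^2=o(T)$. The anchored one-step estimator extends the same limit law, or the efficient one, to the whole range $m+n=o(T)$.

Our results take the ranks to be known and bounded. Outside the cases of Theorem 4.1(ii), the search for anchors takes exponential time. The block lengths were chosen for the proofs, and we have not studied finite-sample performance.

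## A Appendix

### A.1 Proof of Proposition 2.1

(i) Let $\Phi=U_0\Lambda_0V_0^\top$ be a thin singular value decomposition. Then $\Phi^j=U_0(\Lambda_0V_0^\top U_0)^{j-1}\Lambda_0V_0^\top$. The $k\times k$ matrix in parentheses has bounded norm and spectral radius at most $1-1/K$. Its Schur form gives $\|\Phi^j\|_2\lesssim\rho_1^j$ with $\rho_1=1-1/(2K)$.

Let $q$ be even and $\|a\|=1$. Given the past, $a^\top\delta_t$ has mean zero. Its cumulants of order $r\ge2$ are $\sum_ia_i^r\lambda_{t,i}$, which are at most $\|\lambda_t\|_\infty$ in absolute value. Hence
$$\mathbb E\{(a^\top\delta_t)^q\mid x_{t-1}\}\lesssim(1+\|\Phi y_{t-1}\|)^{q/2}.\tag{A.1}$$
Put $s_t=\sup_{\|a\|=1}\|a^\top y_t\|_{L^q}$. For the chain started at zero, iterating the recursion and using (A.1) gives
$$s_t\lesssim\|\mu\|+(1+\max_{u<t}s_u)^{1/2}.$$
Thus $\sup_ts_t<\infty$. This chain converges in law to $\pi$, so the stationary value $s$ is finite by Fatou's lemma.

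In stationarity $y_t=\sum_{j\ge0}\Phi^j\delta_{t-j}$, so $s\lesssim(1+s)^{1/2}$ and $s\lesssim1$. Now (A.1) gives the bound for $\delta_t$. Applying Burkholder's inequality to $\sum_ta^\top\Phi^j\delta_{t-j}$ and summing over $j$ gives the bound for partial sums.

(ii) Start one chain from $x'$ and another independently from $\pi$. Generate their $(t,i)$ entries by evaluating the same unit-rate Poisson process at $\lambda'_{t,i}$ and $\lambda_{t,i}$, independently over $(t,i)$. Let $v_t=\mathbb E|\lambda_t-\lambda_t'|$, entrywise. Since $\Phi\ge0$,
$$v_{t+1}\le\Phi\,\mathbb E|x_t-x_t'|=\Phi v_t.$$
As $\|v_1\|\lesssim1$, we get $\|v_t\|\lesssim\rho_1^t$. The vector $e_t=\lambda_t-\lambda'_t$ lies in the span of the columns $u_1,\dots,u_k$ of $U_0$. Therefore
$$\mathbb E\|e_t\|\le\sum_{j=1}^k|u_j|^\top v_t\lesssim\rho_1^t.$$

By the Hellinger bound, the squared total variation distance between two Poisson product laws is at most $\sum_i(\sqrt{\lambda_{t,i}}-\sqrt{\lambda'_{t,i}})^2$. Coordinates with $\lambda_{t,i}\ge1/(2K)$ contribute at most $2K\|e_t\|^2$. There are at most $4K^2\|\Phi y_{t-1}\|^2$ other coordinates. Each contributes at most $|e_{t,i}|$, so together they contribute at most $2K\|\Phi y_{t-1}\|\|e_t\|$.

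By Cauchy–Schwarz, the expected distance is $\lesssim\rho_1^{t/2}$. Convexity of total variation proves the claim with $\rho_0=\rho_1^{1/2}$. When $x'\sim\pi$, the quantity just bounded equals $\beta(t)$. ∎

### A.2 Proof of Proposition 3.1

We have $U^\top\Gamma_1V=\{(U_2^\top B)\otimes(U_1^\top A)\}\Gamma_0V$. By admissibility, $U_1^\top A$ and $U_2^\top B$ have full row rank, with singular values of order one. Let $\alpha=\operatorname{tr}(U_1^\top AV_1)\asymp1$. With $+$ denoting the pseudoinverse, put
$$L_1=A(U_1^\top A)^+,\quad R_1=A^\top U_1/\alpha,\quad L_2=B(U_2^\top B)^+,\quad R_2=\alpha B^\top U_2.$$
This is a bounded point of $\mathcal E$ with $L_1R_1^\top=A_*:=A/\alpha$ and $L_2R_2^\top=B_*:=\alpha B$. The matrices $L=L_2\otimes L_1$ and $R=R_2\otimes R_1=\Phi^\top U$ satisfy (3.2). It remains to check that they satisfy (3.1).

The matrix $LU^\top$ is the identity on the range of $\Phi$. Thus $\Gamma_1V=LU^\top\Gamma_1V$, which gives the formula for $L$. Since $\Gamma_2=\Phi\Gamma_1$, also $\Omega=U^\top\Phi L$. By (2.1), $\Gamma_0-\Sigma=LU^\top(\Gamma_0-\Sigma)$. Hence
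$$R^\top\Sigma=U^\top\Gamma_1-U^\top\Phi(\Gamma_0-\Sigma)=U^\top\Gamma_1-\Omega U^\top(\Gamma_0-\Sigma),$$
which is the formula for $R$.

Finally, $\dot\Phi_\eta[h]=\dot B_*\otimes A_*+B_*\otimes\dot A_*$, where $\dot A_*=\dot L_1R_1^\top+L_1\dot R_1^\top$ and similarly for $\dot B_*$. The upper bound is immediate. For the lower bound, the constraints give $\langle A_*,U_1V_1^\top\rangle=1$ and $\langle\dot A_*,U_1V_1^\top\rangle=0$. Contracting $\dot\Phi_\eta[h]$ with $U_1V_1^\top$ therefore recovers $\dot B_*$, and subtraction recovers $\dot A_*$. Next, $\dot R_1^\top=U_1^\top\dot A_*$, and $\dot L_1$ is recovered because $\sigma_{\min}(R_1)\gtrsim1$. The same holds for the second factor. All these operations are bounded. ∎

### A.3 Proof of Proposition 4.1

For $h\in\mathcal T$, write $D_th=\nu+\Psi y_{t-1}$. Since $\langle A,\dot A\rangle=0$,
$$\|\Psi\|^2=\|B\|^2\|\dot A\|^2+\|\dot B\|^2,\qquad\text{so}\qquad\|\nu\|^2+\|\Psi\|^2\asymp\|h\|^2.\tag{A.2}$$
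The upper bounds on $H$ and $G$ follow from Proposition 2.1.

For the lower bounds, consider one coordinate $u=\nu_0+\psi^\top y_t$, scaled so that $\nu_0^2+\|\psi\|^2=1$. Clearly $\mathbb Eu^2\gtrsim1$. The Poisson identity $\mathbb E\,xf(x)=\lambda\mathbb Ef(x+1)$, applied conditionally, gives
$$\mathbb E\,x_{t,j}u^2=\mathbb E\,\lambda_{t,j}(u+\psi_j)^2\ge\mathbb E\,\lambda_{t,j}\sum_l\psi_l^2\lambda_{t,l}\ge\mu_j\,\psi^\top\Sigma\psi.$$
The last step holds because $\operatorname{Cov}(\lambda_t)=\sum_{r\ge1}\Phi^r\Sigma\Phi^{r\top}$ has nonnegative entries. Since $\lambda_{t+1}=\operatorname{vec}C+\Phi x_t$ has nonnegative coefficients,
$$\mathbb E\lambda_{t+1,i}u^2\ge\mu_i\psi^\top\Sigma\psi\gtrsim\|\psi\|^2.$$
Also $\mu_i\nu_0^2\le2\mathbb E\lambda_{t+1,i}u^2+O(\|\psi\|^2)$. Hence $\mathbb E\lambda_{t+1,i}u^2\gtrsim1$.

The event $\{\lambda_{t+1,i}>b\}$ contributes $O(1/b)$ to both $\mathbb Eu^2$ and $\mathbb E\lambda_{t+1,i}u^2$. Choose a large constant $b$. Since $w$ is bounded below on $[0,b]$, summing over coordinates proves the lower bounds.

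The summands $\xi_t=\langle F,H^{-1}D_t^\top W_t\delta_t\rangle/\sigma_F$ are martingale differences of variance one. They have bounded moments by (A.1). Thus $T^{-1/2}\max_t|\xi_t|\to0$ in $L^2$, and $T^{-1}\sum\xi_t^2\to1$ in probability by (2.2). These two conditions imply $T^{-1/2}\sum\xi_t\Rightarrow N(0,1)$ (McLeish, 1974).

Under the lower bound on $C$, direct calculation shows that
$$H^{-1}D_t^\top W_t\delta_t-\mathcal I^{-1}D_t^\top\operatorname{diag}(\lambda_t)^{-1}\delta_t$$
has covariance $\Xi_w-\mathcal I^{-1}$. This vector vanishes for the stated weight, since $\lambda_t\ge\kappa$. ∎

We record a change of coordinates for later use. Let $Z_t=Z_t(\vartheta)$ and $J=\mathbb EZ_t^\top W_tZ_t$, and let $\dot g:\mathcal H\to\mathcal T$ be the derivative of $g$ at $\vartheta$. By Proposition 3.1 and (A.2), $\|\dot gh\|\asymp\|h\|$. Both spaces have dimension $k_1(2m-k_1)+k_2(2n-k_2)-1+p$, so $\dot g$ is invertible. As $Z_t=D_t\dot g$,
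$$\|J\|_2+\|J^{-1}\|_2\lesssim1,\qquad\dot gJ^{-1}Z_t^\top=H^{-1}D_t^\top.\tag{A.3}$$

### A.4 Proof of Theorem 4.1

We use the following lemma, proved in Section A.9.

**Lemma A.1.** *On a block of length $N\to\infty$ with $d\le N^{1-\varepsilon}$, for a fixed $\varepsilon>0$,*
$$\zeta:=\max_{s=0,1}\ \sup|a^\top(\hat\Gamma_s-\Gamma_s)a'|=o_p(1),$$
*where $a,a'$ range over unit vectors of the form $a_2\otimes a_1$ with $a_1\in\mathbb R^m$, $a_2\in\mathbb R^n$.*

Let $\mathcal K$ be the set of products $B'\otimes A'$ with $\operatorname{rank}A'\le k_1$ and $\operatorname{rank}B'\le k_2$. Put
$$Q(\Psi)=\operatorname{tr}(\Psi\Gamma_0\Psi^\top)-2\langle\Psi,\Gamma_1\rangle,$$
and let $\hat Q$ be its sample version. By (2.1),
$$Q(\Psi)-Q(\Phi)\asymp\|\Psi-\Phi\|^2.\tag{A.4}$$

(i) Let $\ell=\lfloor(N/d)^{1/2}\rfloor\to\infty$. Cut the block into sub-blocks of length $\ell$ separated by gaps of length $\ell$. Their number is of order $d\ell$. Let $\mathcal N$ be an $\ell^{-1/10}$-net of $\{\Psi\in\mathcal K:\|\Psi\|\le\ell^{1/10}\}$. Discretizing the low-rank factors gives $\log|\mathcal N|\lesssim d\log\ell$. Choose $B^\bullet\otimes A^\bullet\in\mathcal N$ to minimize the median of $\hat Q$ over the sub-blocks.

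For $\Psi\in\mathcal N$, its singular value decomposition and (2.3) give $\mathbb E|\hat Q(\Psi)-Q(\Psi)|\lesssim\ell^{-3/10}$ on each sub-block. The error therefore exceeds $\ell^{-1/5}$ with probability at most $1/8$, for large $T$.

Couple the sub-blocks with independent copies. By Markov's inequality, w.h.p. fewer than a quarter differ from their copies. By Hoeffding's inequality, outside an event of probability $|\mathcal N|e^{-cd\ell}\to0$, every $\Psi\in\mathcal N$ has error above $\ell^{-1/5}$ on fewer than a quarter of the copies. So all medians are within $\ell^{-1/5}$ of $Q$, and (A.4) yields $\|B^\bullet\otimes A^\bullet-\Phi\|=o_p(1)$.

After rearranging entries, $\Phi$ is the rank-one matrix $\operatorname{vec}A(\operatorname{vec}B)^\top$. Since $A\ge0$, the normalized factors are therefore consistent. Write $B^\bullet\otimes A^\bullet=U\Lambda V^\top$ using their singular vectors. Then $U^\top\Gamma_1V=\Lambda V^\top\Gamma_0V+o_p(1)$ has smallest singular value at least $K^{-3}-o_p(1)$. The two traces in Definition 3.1 equal $\|A\|_*+o_p(1)$ and $\|B\|_*+o_p(1)$. This proves admissibility.

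(ii) Let $v_1=\mathbf 1/\sqrt m$ and $v_2=\mathbf 1/\sqrt n$, so that $v_1^\top Av_1\gtrsim1$ and $v_2^\top Bv_2\gtrsim1$. Entrywise, $\Gamma_1\ge\Phi\Sigma\ge\Phi/K$. This proves the rank-one claim.

For general ranks, divide the block into five equal parts and keep the first, third and fifth. By coupling, we may treat them as independent. Lemma A.1 applies to them, with a smaller $\varepsilon$. Put $O_1=v_2\otimes I_m$ and $O_2=I_n\otimes v_1$. By (2.1), the matrix $O_1^\top(\Gamma_0-\Sigma)O_1$ has the same range as $A$, and
$$O_1^\top(\Gamma_0-\Sigma)O_1\succeq K^{-1}\|B^\top v_2\|^2AA^\top.$$
Fourth moments give $\|\hat\Sigma-\Sigma\|_2=O_p(p^{1/4}N^{-1/2})=o_p(1)$. With Lemma A.1, the sample version of $O_1^\top(\Gamma_0-\Sigma)O_1$ from the first part is consistent in operator norm. Its leading $k_1$ eigenvectors $\hat U_1$ therefore estimate the range of $A$ consistently. Obtain $\hat U_2$ in the same way, and put $\hat U=\hat U_2\otimes\hat U_1$.

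With $\hat\Gamma_1$ from the third part, let $\mathcal V_i$ be the column span of $O_i^\top\hat\Sigma^{-1}[\hat\Gamma_1^\top\hat U,\ \hat U]$. Its dimension is at most $2k$. By (2.3), applied conditionally on the first part, replacing $\hat\Gamma_1,\hat\Sigma$ by $\Gamma_1,\Sigma$ changes this matrix by $o_p(1)$.

The identity $\Sigma\Phi^\top=\Gamma_1^\top-(\Gamma_0-\Sigma)\Phi^\top$ gives
$$\Phi^\top\hat U=\Sigma^{-1}(\Gamma_1^\top\hat U-\hat UY)+o_p(1)$$
for a bounded $k\times k$ matrix $Y$. Also $O_1^\top\Phi^\top\hat U=(v_2^\top B^\top\hat U_2)\otimes(A^\top\hat U_1)$, and the first factor has norm $\gtrsim1$ w.h.p. So the columns of $A^\top\hat U_1$ are within $o_p(1)$ of $\mathcal V_1$.

Thus $A$ is within $o_p(1)$ of a matrix with columns in the span of $\hat U_1$ and rows in $\mathcal V_1$. The same holds for $B$. Run the search of (i) on the fifth part, restricted to such matrices. They have boundedly many free parameters, so the net has $\ell^{O(1)}$ points. ∎

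### A.5 Proof of Theorem 4.2

All sample quantities now use the whole series, and inequalities hold w.h.p. Let $\bar x_-$, $\bar x_+$ and $\bar\delta$ be the averages of $x_{t-1}$, $x_t$ and $\delta_t$. With $\Psi=B'\otimes A'$,
$$\mathcal L(A',B',C')=\text{const}+\hat Q(\Psi)+\|\operatorname{vec}C'-\bar x_++\Psi\bar x_-\|^2.\tag{A.5}$$
At the true parameter, the last term is $\|\bar\delta\|^2=O_p(p/T)=o_p(1)$.

*The objective function.* Singular vectors of $\Psi\in\mathcal K$ can be chosen as Kronecker products. Hence $|\hat Q(\Psi)-Q(\Psi)|\lesssim\zeta(1+\|\Psi\|^2)$ on $\mathcal K$. By Lemma A.1 and (A.4), every sublevel set $\{\Psi\in\mathcal K:\hat Q(\Psi)\le\hat Q(\Phi)+o_p(1)\}$ lies within $o_p(1)$ of $\Phi$.

For the analysis, take the true singular vectors as anchors. They are admissible by the computation in A.4(i). Each $\Psi\in\mathcal K$ near $\Phi$ has unique coordinates in $\mathcal E$, obtained by inserting $L=\Psi V(U^\top\Psi V)^{-1}$ and $R=\Psi^\top U$ in (3.2). These coordinates are Lipschitz in $\Psi$. Put
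$$q(\eta')=\hat Q(\Phi(\eta'))=\operatorname{tr}(L'^\top L'R'^\top\hat\Gamma_0R')-2\operatorname{tr}(L'^\top\hat\Gamma_1R'),$$
where $L'=L_2'\otimes L_1'$ and $R'=R_2'\otimes R_1'$. On bounded sets, its first three derivatives differ from those of $Q\circ\Phi$ by $O(\zeta)$ in operator norm.

At $\eta$, the Hessian of $Q\circ\Phi$ is $2J_\eta$, where $J_\eta$ is the $\eta$-block of $J$ for $w\equiv1$. By (A.3), $q$ is uniformly strongly convex on a ball of fixed radius about $\eta$. It follows that $\hat Q$ has a unique minimizer $\Phi(\eta^\dagger)$ on $\mathcal K$.

*The first sweep.* We claim that $\hat Q(\hat B_1\otimes\hat A_1)\le\hat Q(\Phi)+o_p(1)$. For the start $(A^\bullet,B^\bullet)$, this follows from (A.5), consistency and monotonicity of the updates.

For fixed dimensions and a consistent start,
$$\mathcal L(\hat A_1,\hat B_0,\hat C_0)\le\mathcal L(A,\hat B_0,\hat C_0)=\mathcal L(A,B,C)+o_p(1).$$
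Here $\hat\Gamma_0$ and $\hat\Gamma_1$ are consistent, so this forces $\hat B_0\otimes\hat A_1-\Phi=o_p(1)$. Thus $\hat A_1-A=o_p(1)$ before normalization. The sweep ends at a value at most $\mathcal L(\hat A_1,B,\hat C_0)=\mathcal L(A,B,C)+o_p(1)$, which proves the claim.

*Later sweeps.* Let $\eta_r$ be the coordinates after sweep $r\ge1$, and $\eta_{r+1/2}$ those after the next $A$-update. By (A.5), the next $A$- and $B$-updates both minimize
$$q_r(\eta')=q(\eta')+\|\{\Phi(\eta')-\Phi(\eta_r)\}\bar x_-\|^2$$
over their respective factors. Since $q\le q_r$ with equality at $\eta_r$, all iterates stay in the sublevel set above. Moreover $\nabla q_r(\eta_r)=\nabla q(\eta_r)$. On bounded sets the gradient and Hessian of $q_r$ are $O(p)$, because $\|\bar x_-\|^2\lesssim p$.

The $A$-update minimizes over an affine subspace of $\mathcal E$: the pair $(L_1,R_1)$ is free, $L_2$ is fixed, and $R_2$ may be rescaled. The $B$-update minimizes over $(L_2,R_2)$. Let $g_A$ be the norm of the gradient of $q_r$ along the first subspace at $\eta_r$. Let $g_B$ be its norm along the second subspace at $\eta_{r+1/2}$. Comparing each update with a gradient step of size $c/p$ gives
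$$q(\eta_r)-q(\eta_{r+1})\gtrsim(g_A^2+g_B^2)/p.$$
Strong convexity and $q(\eta_{r+1/2})\le q(\eta_r)$ imply $\|\eta_{r+1/2}-\eta_r\|\lesssim g_A$. Thus $\|\nabla q(\eta_r)\|\lesssim pg_A+g_B$, and
$$q(\eta_r)-q(\eta_{r+1})\gtrsim p^{-3}\|\nabla q(\eta_r)\|^2\gtrsim p^{-3}\{q(\eta_r)-q(\eta^\dagger)\}.\tag{A.6}$$
Therefore $\|\eta_r-\eta^\dagger\|\lesssim e^{-cr/p^3}$. The bound for $\hat C_r$ has the extra factor $\|\bar x_-\|\lesssim\sqrt p$.

When the iteration stops, $\|\eta_{r+1}-\eta_r\|\lesssim\epsilon_T$. By convexity, the left side of (A.6) is then $\lesssim\epsilon_T\|\nabla q(\eta_r)\|$. So $\|\nabla q(\eta_r)\|\lesssim p^3\epsilon_T$, and the output is within $O(p^3\epsilon_T)=o(T^{-1/2})$ of $\eta^\dagger$.

*Expansion.* Apply (2.3) to each of the $O(d)$ coordinates. For any bounded deterministic $h$, it gives
$$\|\nabla q(\eta)\|+\|\{\nabla^2q(\eta)-2J_\eta\}h\|=O_p(\sqrt{d/T}).$$
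In particular, $\|\eta^\dagger-\eta\|=O_p(\sqrt{d/T})$. For a unit vector $a$, take $h=J_\eta^{-1}a$ and expand $\langle h,\nabla q(\eta^\dagger)\rangle=0$ about $\eta$:
$$\langle a,\eta^\dagger-\eta\rangle=\langle\dot\Phi_\eta[h],\hat\Gamma_1-\Phi\hat\Gamma_0\rangle+O_p(d/T)=\operatorname{avg}\delta_t^\top\dot\Phi_\eta[h]y_{t-1}+O_p(d/T).$$
The centering term $\bar\delta^\top\dot\Phi_\eta[h](\bar x_--\mu)$ is $O_p(1/T)$, since $\dot\Phi_\eta[h]$ has bounded rank and norm.

For the mean, we have
$$(I-\hat B\otimes\hat A)(\hat\mu-\bar x_-)=\bar x_+-\bar x_-,\qquad(I-\Phi)(\bar x_--\mu)=\bar\delta-(\bar x_+-\bar x_-).$$
Since $\|\bar x_+-\bar x_-\|=O_p(\sqrt p/T)$, this gives $\hat\mu-\mu=(I-\Phi)^{-1}\bar\delta+O_p(d/T)$ in norm.

For $w\equiv1$, $J$ is block diagonal. The two expansions therefore say that $\hat\vartheta-\vartheta$ equals $J^{-1}\operatorname{avg}Z_t^\top\delta_t$ up to $o_p(T^{-1/2})$ in every deterministic unit direction. Applying $g$ adds a remainder $O_p(d/T)$, and (A.3) gives (4.1). ∎

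### A.6 Proof of Proposition 4.2

The triple $(A,0,0)$ is orthogonal to $\mathcal T$. By (4.1),
$$\|\hat A-A\|^2=-2\langle A,\hat A-A\rangle=o_p(T^{-1/2}).$$
On the other hand, $\mathcal T$ contains $m-1$ orthonormal triples $(F_1^j,0,0)$. Apply (4.1) and Proposition 4.1 along the least favorable sequence of indices. For a small $c$ and large $T$,
$$\min_j\mathbb P\{|\langle F_1^j,\hat A-A\rangle|\ge c/\sqrt T\}\ge3/4.$$
By Markov's inequality, with probability at least $1/2$, at least half of these events occur. Then $\|\hat A-A\|^2\ge c^2(m-1)/(2T)$. Comparing the two bounds gives $m=o(\sqrt T)$. ∎

### A.7 Proof of Theorem 4.3

Put $\tau=N^{-1/2}$. The choice of $N$ gives
$$d\tau^2\asymp\gamma^4,\qquad\gamma\tau\asymp\sqrt{\gamma/T}=o(T^{-1/2}).$$
At a total variation cost of at most $17\beta(N)\to0$, we treat the blocks as independent. We condition on admissible anchors. All bounds below depend on them only through $c_0$.

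For a random vector or matrix $e$, write $e=O_w(b)$ if there are events $\mathcal A_T$ with $\mathbb P(\mathcal A_T)\to1$ and
$$\sup_{\|a\|=1}\mathbb E\{\langle a,e\rangle^2\mathbf 1_{\mathcal A_T}\}\lesssim b^2.$$
Then $\mathbb E\{\|Se\|^2\mathbf 1_{\mathcal A_T}\}\lesssim b^2\|S\|^2$ for every deterministic matrix $S$. Two rules follow.

**(R1)** If $e=O_w(b)$ has $O(d)$ coordinates, then $\|e\|=O_p(b\sqrt d)$.

**(R2)** If $e=O_w(b)$ and $\|e'\|\lesssim b'$ w.h.p., then $e\otimes e'=O_w(bb')$, whatever the dependence between $e$ and $e'$.

Indeed, $|e'^\top Se|\le\|e'\|\|Se\|$. Bounded deterministic linear maps preserve $O_w$, so (R2) also covers matrix products of bounded inner dimension.

We need two lemmas, proved in Sections A.10 and A.11.

**Lemma A.2.** *The AME satisfies $\tilde\vartheta-\vartheta=O_w(\tau)$. With $\tilde A=\tilde L_1\tilde R_1^\top$ and $\tilde B=\tilde L_2\tilde R_2^\top$, w.h.p.*
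$$\|\tilde\eta-\eta\|+\|\tilde\mu-\mu\|_\infty+\|\tilde A(\tilde M-M)\|+\|(\tilde M-M)\tilde B^\top\|\le\gamma.\tag{A.7}$$
*Moreover $\lambda_t(\tilde\vartheta)-\lambda_t=\tilde\nu+\tilde\Psi y_{t-1}$, where $\tilde\Psi=\Phi(\tilde\eta)-\Phi$ and*
$$\tilde\nu=(I-\Phi)(\tilde\mu-\mu)+O_w(\gamma\tau),\qquad\tilde\Psi=\dot\Phi_\eta[\tilde\eta-\eta]+O_w(\gamma\tau).\tag{A.8}$$

**Lemma A.3.** *For $j=1,2$, with the average taken over the $j$th long block,*
$$\hat\vartheta^{(j)}-\vartheta=s^{(j)}+O_w(\gamma\tau),\qquad s^{(j)}=J^{-1}\operatorname{avg}Z_t^\top W_t\delta_t.$$

The martingale average $s^{(j)}$ is $O_w(T^{-1/2})$, and hence so is $\hat\vartheta^{(j)}-\vartheta$. Recall $A_*=L_1R_1^\top$ and $B_*=L_2R_2^\top$. If $l,r$ are the errors of $\hat\vartheta^{(j)}$ in $L_1,R_1$, then
$$e_j:=A^{(j)}-A_*=lR_1^\top+L_1r^\top+lr^\top.$$
By (R1) and (R2), $\|e_j\|=O_p(\sqrt{d/T})$ and $e_j=O_w(T^{-1/2})$. The singular value decomposition of $F_1$ and Cauchy–Schwarz give
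$$\langle F_1,e_j\rangle=\langle F_1R_1,l\rangle+\langle F_1^\top L_1,r\rangle+O_p(\|F_1\|_*/T).\tag{A.9}$$
The columns of $L_1$ and $R_1$ span the column and row spaces of $A$. Therefore
$$\|F_1R_1\|+\|F_1^\top L_1\|\lesssim\|\Pi F\|+|\langle F_1,A\rangle|.$$
The same statements hold for $e'_j=B^{(j)}-B_*$. In that case the coefficients, as well as $|\langle F_2,B\rangle|$ and $\|F_3\|$, are $\lesssim\|\Pi F\|$.

The errors $e_1$ and $e_2$ are independent. Conditioning on $e_1$ gives $\langle e_1,e_2\rangle=O_p(\sqrt d/T)=o_p(T^{-1/2})$. With a bar denoting the average over $j$,
$$\hat s^2=\|A_*\|^2+2\langle A_*,\bar e\rangle+\langle e_1,e_2\rangle,\qquad\text{so}\qquad\hat s=\|A_*\|+\langle A,\bar e\rangle+o_p(T^{-1/2}).$$
Now
$$\hat A-A=\frac{\bar e}{\hat s}+\Big(\frac1{\hat s}-\frac1{\|A_*\|}\Big)A_*,\qquad\hat B-B=\hat s\,\bar e'+(\hat s-\|A_*\|)B_*.$$
This proves the Frobenius rate. Insert (A.9), both for $F_1$ and for $A$, and its analogue for $F_2$. By Lemma A.3, $\langle F,\hat\theta-\theta\rangle$ equals $\langle F,\dot g\bar s\rangle$ up to the remainders in (4.2).

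This statement involves only the data in the blocks, so it also holds under the original law. By (A.3), $\dot g\bar s$ is the average of $H^{-1}D_t^\top W_t\delta_t$ over the long blocks. These omit $O(N)=o(T)$ time points. Orthogonality of martingale differences gives $\langle F,\dot g\bar s-S_T\rangle=o_p(\sigma_F/\sqrt T)$, which proves (4.2).

The remaining claims follow from Proposition 4.1 and $\|F_i\|_*\le\sqrt d\,\|F_i\|$. ∎

### A.8 Proof of Theorem 4.4

For integers $j\ge r$, put $j'=j-r+1$. For $0<\varepsilon\le1/2$ and $\omega\in\{-1,0,1\}^{j'}$ with zero sum, define
$$Y_{j,r}(\omega)=r^{-1/2}\operatorname{diag}\Big(I_{r-1},\ \frac{(\mathbf 1+\varepsilon\omega)\mathbf 1^\top}{\|\mathbf 1+\varepsilon\omega\|\sqrt{j'}}\Big).$$
This matrix is nonnegative and has $r$ nonzero singular values, all equal to $r^{-1/2}$. Its row sums are at most $3/2$, and at most $1$ when $\omega=0$.

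Take $A=Y_{m,k_1}(\omega_1)$, $B=Y_{n,k_2}(\omega_2)/3$ and $M=\mathbf 1\mathbf 1^\top$. Vary the sign vector of the larger dimension and set the other to zero. Then all entries of $C$ are at least $1/2$, and the model lies in $\Theta(K)$.

Use sign vectors $(\omega',-\omega')$, padded with a zero if necessary. The Varshamov–Gilbert bound provides $e^{cd}$ of them at mutual Hamming distance $\gtrsim d$. The resulting pairs $(A,B)$ are at mutual distance of order $\varepsilon$.

Consider the chain started at $x_{-T}=\mu=\mathbf 1$ and observed up to time $T$. It has $\mathbb Ey_t=0$ and $\operatorname{Cov}(y_t)\preceq\Gamma_0$. The Kullback–Leibler divergence between Poisson laws with means $\lambda,\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. So the divergence between two of our chains is at most
$$2\sum_t\mathbb E\|(\Phi-\Phi')y_{t-1}\|^2\lesssim T\varepsilon^2.$$
Take $\varepsilon$ to be a small multiple of $\min(1,\sqrt{d/T})$. For large $d$, Fano's inequality shows that any estimator has error $\gtrsim\varepsilon$ with probability at least $1/2$ under one of these chains. By Proposition 2.1(ii), the law of $(X_1,\dots,X_T)$ under that chain is within $O(\rho_0^T)$ of the stationary law in total variation. ∎

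### A.9 Proof of Lemma A.1

The expression is linear in each of four unit vectors. Up to a factor of two, it suffices to consider $1/8$-nets, which contain $e^{O(d)}$ points in total. Put $b=\lceil N^{\varepsilon/6}\rceil$ and
$$\mathcal G_t=\{\|\Phi y_{t-1}\|\le b,\ \|\delta_t\|_\infty\le b\}.$$
By Proposition 2.1(i) with large $q$, all $\mathcal G_t$ hold w.h.p.

A centered Poisson variable $\delta$ with intensity at most $2b$ satisfies $\mathbb E\,e^{s\delta}\mathbf 1_{|\delta|\le b}\le e^{2bs^2}$ for every real $s$. For $|s|\le1$, use $e^s-1-s\le s^2$. For $|s|>1$, use the truncation. By conditional independence, for a unit vector $a$ and large $N$,
$$\mathbb E\{e^{sa^\top\delta_t}\mathbf 1_{\mathcal G_t}\mid x_{t-1}\}\le e^{2bs^2}.$$
Integrating over $s\sim N(0,1/(8b))$ gives $\mathbb E\{e^{(a^\top\delta_t)^2/(16b)}\mathbf 1_{\mathcal G_t}\mid x_{t-1}\}\le\sqrt2$.

Let $\xi_t=(a^\top y_t)^2\mathbf 1\{|a^\top y_t|>2b\}\mathbf 1_{\mathcal G_t}$. When $\xi_t\ne0$, we have $|a^\top\delta_t|>b$ and $\xi_t\le4(a^\top\delta_t)^2$. Thus
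$$\mathbb E\{e^{\xi_t/(128b)}\mid x_{t-1}\}\le1+\sqrt2\,e^{-b/32}.$$
Iterating gives $\mathbb E\exp\{\sum_t\xi_t/(128b)\}\le2$ for large $N$. By a union bound, $\operatorname{avg}\xi_t=O_p(bd/N)=o_p(1)$ uniformly on the net. So clipping $a^\top y_t$ at $\pm2b$ causes an error that is uniformly $o_p(1)$ in empirical $L^2$ norm. By the moment bounds, the error is also $o(1)$ in population $L^2$ norm.

The clipped variables and their pairwise products are bounded by $4b^2$. Divide time into intervals of length $b$, and treat the odd and even intervals separately. Each family can be replaced by independent copies at total variation cost at most $N\beta(b-1)\to0$. By Hoeffding's inequality, a deviation of fixed size $u$ in any of the averages has probability $O(e^{-cu^2N/b^5})$. Since $d=o(N/b^5)$, all these averages converge uniformly on the net. Cauchy–Schwarz removes the clipping. ∎

### A.10 Proof of Lemma A.2

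By (2.3), $(\hat\Gamma_s-\Gamma_s)V$ and $U^\top(\hat\Gamma_s-\Gamma_s)$ are $O_w(\tau)$. By admissibility, the inverse of the $k\times k$ matrix $U^\top\hat\Gamma_1V$ is bounded w.h.p. and has error $O_w(\tau)$. Put $Y=U^\top\Gamma_1-\Omega U^\top\Gamma_0$, so that $\|Y\|\lesssim1$. By (R2), the sample versions of $L$, $\Omega$ and $Y$ all have error $O_w(\tau)$.

The mean $\bar x$ of any short block satisfies $\bar x-\mu=O_w(\tau)$ and
$$\mathbb E\|\bar x-\mu\|_\infty^4\lesssim p\tau^4\lesssim\gamma^8.\tag{A.10}$$
In particular $\|\hat\Sigma^{-1}\|_2\le2K$ w.h.p. On this event, write
$$\hat Y\hat\Sigma^{-1}-Y\Sigma^{-1}=(\hat Y-Y)\hat\Sigma^{-1}+Y(\hat\Sigma^{-1}-\Sigma^{-1}).$$
The first term is $O_w(\tau)$ because $\hat\Sigma$ is independent of $\hat Y$. The inner product of the second term with a matrix $a$ is $\lesssim\sum_{j,i}|a_{ji}Y_{ji}||\bar x_i-\mu_i|$ in absolute value. This sum has $L^2$ norm $\lesssim\tau\|a\|\|Y\|$. So the sample version of $R$ also has error $O_w(\tau)$.

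The contractions in (3.2) are bounded, and $\langle R,V\rangle\ge c_0^2$. Hence $\tilde\eta-\eta=O_w(\tau)$, and (R1) gives $\|\tilde\eta-\eta\|=O_p(\gamma^2)$. Since $\tilde\mu$ is independent of $\tilde\eta$,
$$\mathbb E\{\|\tilde A(\tilde M-M)\|^2\mid\tilde\eta\}\lesssim n\tau^2\|\tilde A\|^2,$$
and similarly for $\tilde B$. Together with (A.10), this shows that the left side of (A.7) is $O_p(\gamma^2)$.

The map $\Phi(\cdot)$ is multilinear. Every term of $\tilde\Psi-\dot\Phi_\eta[\tilde\eta-\eta]$ contains at least two errors, so it is $O_w(\gamma\tau)$ by (R2). Finally,
$$\tilde\nu=(I-\Phi)(\tilde\mu-\mu)-\tilde\Psi(\tilde\mu-\mu).$$
The last term is $O_w(\gamma\tau)$, because $\tilde\Psi$ is independent of $\tilde\mu$ and $\|\tilde\Psi\|\lesssim\gamma$ w.h.p. ∎

### A.11 Proof of Lemma A.3

We work on the two independent events on which the bounds of Lemma A.2 hold for $\vartheta^\circ$ and for $\tilde\vartheta$, and omit their indicators. The symbol $\mathbb E_*$ and all $L^q$ norms refer to a fresh stationary block, with the estimators held fixed. Let $A^\circ,B^\circ$ be the analogues of $\tilde A,\tilde B$.

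*The weights and derivatives.* For $h=(h_\eta,h_\mu)\in\mathcal H$,
$$Z_t^\circ h=\{I-\Phi(\eta^\circ)\}h_\mu-\dot\Phi_{\eta^\circ}[h_\eta](\mu^\circ-\mu)+\dot\Phi_{\eta^\circ}[h_\eta]y_{t-1}.$$
The middle term has the form $\operatorname{vec}\{\dot A(M^\circ-M)B^{\circ\top}+A^\circ(M^\circ-M)\dot B^\top\}$ with $\|\dot A\|+\|\dot B\|\lesssim\|h\|$. By (A.7), its norm is $\lesssim\gamma\|h\|$. Likewise
$$\|\lambda_t(\vartheta^\circ)-\lambda_t\|_\infty\lesssim\gamma+\|\{\Phi(\eta^\circ)-\Phi\}y_{t-1}\|.$$
Since $w$ is bounded and Lipschitz, Proposition 2.1 gives, for each fixed $q$,
$$\|(Z_t^\circ-Z_t)h\|_{L^q}+\|(W_t^\circ Z_t^\circ-W_tZ_t)h\|_{L^q}\lesssim\gamma\|h\|.\tag{A.11}$$
Both $Z_t^\circ h$ and $Z_th$ have the form $\nu+\Psi y_{t-1}$ with $\|\nu\|+\|\Psi\|\lesssim\|h\|$. Applying Proposition 2.1 row by row,
$$\sum_{i=1}^p\Big\{\|(W_t^\circ Z_t^\circ h)_i\|_{L^q}^2+\|(W_tZ_th)_i\|_{L^q}^2\Big\}\lesssim\|h\|^2.\tag{A.12}$$

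*The inverse of $\hat J$.* Put $J^\circ=\mathbb E(\hat J\mid\vartheta^\circ)$. By (A.11), $\|J^\circ-J\|_2\lesssim\gamma$. Fix a unit vector $a\in\mathcal H$ and set
$$h=\hat J^{-1}a,\qquad h_1=(J^\circ)^{-1}a,\qquad h_0=J^{-1}a.$$
Then $\|h_1-h_0\|\lesssim\gamma$. Since $\hat J\succeq\gamma I$, also $\|h-h_1\|\le\gamma^{-1}\|(\hat J-J^\circ)h_1\|$.

By (2.2), each of the $O(d)$ coordinates of $(\hat J-J^\circ)h_1$ along $\mathcal E$ has variance $O(\tau^2)$. Its $\mu$-component is $\{I-\Phi(\eta^\circ)\}^\top$ times the centered average of $W_t^\circ Z_t^\circ h_1$. By (2.2) and (A.12), this component has expected squared norm $O(\tau^2)$. Therefore
$$\mathbb E\|h-h_0\|^2\lesssim\gamma^2+d\tau^2/\gamma^2\lesssim\gamma^2.$$
Define $z_t=W_t^\circ Z_t^\circ h$, $z_t^0=W_tZ_th_0$ and $\chi=\gamma+\|h-h_0\|$. Then $\|z_t-z_t^0\|_{L^q}\lesssim\chi$ and $\mathbb E\chi^2\lesssim\gamma^2$. On the long block, the variables $z_t$ are independent of $\tilde\vartheta$.

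*The remainder.* By the definition of the update,
$$\langle a,\hat\vartheta^{(j)}-\vartheta\rangle=\langle a,\tilde\vartheta-\vartheta\rangle+\operatorname{avg}z_t^\top(\delta_t-\tilde\nu-\tilde\Psi y_{t-1}).$$
Since $\langle a,s^{(j)}\rangle=\operatorname{avg}z_t^{0\top}\delta_t$, the right side equals $\langle a,s^{(j)}\rangle+r_1-r_2-r_3-r_4+r_5$, where
$$\begin{aligned}
r_1&=\operatorname{avg}(z_t-z_t^0)^\top\delta_t,\\
r_2&=(\operatorname{avg}z_t-\mathbb E_*z_t^0)^\top\tilde\nu,\\
r_3&=(\operatorname{avg}-\mathbb E_*)\,z_t^\top\tilde\Psi y_{t-1},\\
r_4&=\langle\mathbb E_*(z_t-z_t^0)y_{t-1}^\top,\ \tilde\Psi\rangle,\\
r_5&=\langle a,\tilde\vartheta-\vartheta\rangle-\mathbb E_*z_t^{0\top}(\tilde\nu+\tilde\Psi y_{t-1}).
\end{aligned}$$
We bound the five terms in turn.

1. The term $r_1$ is a martingale average. Since $\|\lambda_t\|_\infty$ has bounded moments, $\mathbb Er_1^2\lesssim\mathbb E\chi^2/T$.
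2. By (2.2) and (A.12), $\mathbb E\|\operatorname{avg}z_t-\mathbb E_*z_t^0\|^2\lesssim\gamma^2+1/T\lesssim\gamma^2$. This vector is independent of $\tilde\nu=O_w(\tau)$, so $\mathbb Er_2^2\lesssim\gamma^2\tau^2$.
3. Since $\|\tilde\Psi\|\lesssim\gamma$, we have $\|z_t^\top\tilde\Psi y_{t-1}\|_{L^4}\lesssim(1+\chi)\gamma$. By (2.2), $\mathbb Er_3^2\lesssim\gamma^2/T$.
4. For every matrix $\Psi$, $|\mathbb E_*(z_t-z_t^0)^\top\Psi y_{t-1}|\lesssim\chi\|\Psi\|$. By duality, the first argument in $r_4$ has Frobenius norm $\lesssim\chi$. It is independent of $\tilde\Psi=O_w(\tau)$, so $\mathbb Er_4^2\lesssim\gamma^2\tau^2$.
5. By the same duality, $\mathbb E_*z_t^0$ and $\mathbb E_*z_t^0y_{t-1}^\top$ have bounded norms, and they are deterministic. The linear parts of (A.8) contribute
$$\mathbb E_*z_t^{0\top}Z_t(\tilde\vartheta-\vartheta)=\langle Jh_0,\tilde\vartheta-\vartheta\rangle=\langle a,\tilde\vartheta-\vartheta\rangle.$$
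Only the $O_w(\gamma\tau)$ terms remain, so $\mathbb Er_5^2\lesssim\gamma^2\tau^2$.

All five second moments are $O(\gamma^2\tau^2)$. The constants and the underlying events do not depend on $a$, which proves the lemma. ∎
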